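# The Exact Crash Threshold of Neural Networks with Bounded Gain

Claude

*Autonomous unpublished manuscript*

## Abstract

A neural network can compensate for dead neurons only by amplifying the signals of the living ones. How many random crashes can it survive when amplification is limited? We answer this question exactly. Consider ReLU networks of arbitrary width and depth whose weight matrices have operator $\gamma$-norm at most $g$, and let each neuron crash with probability $p$. These networks are universal approximators if and only if $p<1-g^{-\kappa}$, where $\kappa=\min\{\gamma,2\}$ for finite $\gamma$ and $\kappa=1$ for $\gamma=\infty$. For the spectral norm the threshold is $1-1/g^2$, and it is the same for $\tanh$.

Below the threshold, one network works for all smaller crash rates, and Boolean circuits of any depth can be evaluated with logarithmic redundancy. Above it, every network with a 1-Lipschitz activation loses its input exponentially fast in the depth. Networks in the continuous limit, which survive crashes by averaging similar neurons, only reach $1-1/g$. We also determine the threshold for each intermediate degree of averaging. Finally, a construction based on projective planes approaches the spectral threshold with redundancy polynomial in the inverse distance to it, and polynomial redundancy is necessary.

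## 1 Introduction

Brains and neuromorphic chips compute with components that fail. El-Mhamdi, Guerraoui, Kucharavy and Volodin [1] asked how many random crashes a neural network (NN) can absorb before its function is visibly lost. They estimated the error for small crash probabilities, assuming a *continuous limit* in which neighboring neurons compute similar functions. They set bounds based on spectral norms aside, because these grow exponentially with depth.

**Fault tolerance and amplification.** With unrestricted weights, every crash probability $p<1$ is tolerable: duplicate each neuron many times, average the copies and divide by $1-p$. The division is an amplification, and a physical layer cannot amplify without limit. Operator norms are also constrained on purpose, to make networks robust [13]. We therefore bound the *gain* of each layer by $g$ and ask for the largest tolerable $p$. Duplication works when $g(1-p)>1$. It is natural to expect this to be optimal, but for the spectral norm it is not.

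**Research on thresholds.** Thresholds for computing with unreliable components go back to von Neumann [3]. Evans and Schulman [4] bounded them for Boolean circuits through the contraction of information per layer, and exact values were found for some classes of formulas [5]. The Kesten–Stigum threshold [6] is a classical case in which a second moment decides whether a signal survives. For NNs, Zlokapa et al. [7] obtained fault tolerance with polylogarithmic overhead. Their concatenated ReLU gadget has a numerically estimated threshold of about $3.7\%$, without a matching converse.

**Research on NN fault tolerance.** Error propagation was bounded in terms of the weights in [1, 2]. Universal approximation under dropout was proved in [8, 9], and approximation rates in [10]. These theorems do not hold the layer norms below a prescribed constant. For randomly initialized networks, dropout limits the depth to which signals propagate [11], and the critical weight variance depends on the second moment of the noise [12]. Without faults, ReLU networks of spectral gain $1$ approximate all 1-Lipschitz maps [14, 15]. To our knowledge, no exact fault threshold was known for networks of bounded gain.

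**Contributions.** Our main result is the following table of critical crash probabilities for ReLU networks. It holds for crashes of neurons and for crashes of synapses.

| Norm bounded by $g$ | Critical $p$ |
|---|---|
| $1\le\gamma\le 2$ | $1-g^{-\gamma}$ |
| $2\le\gamma<\infty$ | $1-g^{-2}$ |
| $\gamma=\infty$ | $1-g^{-1}$ |

The exponent is the Rademacher type of $\ell_\gamma$. The impossibility half is a short contraction argument. The main work is to show that this contraction is the only obstacle. Our networks do so by carrying the signal in the energy of the surviving activity, including the fluctuations that averaging discards. We also show that the continuous limit is strictly suboptimal, and we bound the cost of operating near the threshold from both sides.

**Outline.** Section 2 fixes the model. Section 3 states the impossibility results, and Section 4 the matching constructions. Section 5 treats the continuous limit and Section 6 long computations. All proofs are in the supplementary material. We write D1, P1, T1 and A1 for Definition, Proposition, Theorem and Assumption 1.

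## 2 Definitions of Gain and Faults

**Notations.** For $\gamma\in[1,\infty]$, $\|W\|_\gamma$ is the operator norm induced by $\ell_\gamma$. We write $u^+=\max\{u,0\}$, $\odot$ for the element-wise product and $\mathbf 1$ for the all-ones vector. Logarithms are natural. We put
$$\kappa=\min\{\gamma,2\}\ \text{ if }\gamma<\infty,\qquad \kappa=1\ \text{ if }\gamma=\infty .$$

**Definition 1 (Network and gain).** A network of depth $L$ computes $y_0=x$, $z_l=W_ly_{l-1}+b_l$, $y_l=\varphi(z_l)$ for $l<L$, and outputs the scalar $z_L$. The activation $\varphi$ is 1-Lipschitz and acts element-wise. The *width* is the size of the largest hidden layer. The *gain* is $\max_l\|W_l\|_\gamma$. Biases are unrestricted, and $g\ge1$ throughout.

**Definition 2 (Faults).** Let $\theta$ be a random variable in $[0,1]$.

- Under *neuron faults*, the output of each hidden neuron is multiplied by an independent copy of $\theta$.
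- Under *synapse faults*, each weight is multiplied by an independent copy of $\theta$.

The faulty output is $\hat y(x)$, with the same faults for all $x$. *Crashes* are the case where $\theta=0$ with probability $p$ and $\theta=1$ with probability $q=1-p$. Another law $\theta'$ on $[0,1]$ is *milder* than $\theta$ if $\mathbb P\{\theta'\ge a\}\ge\mathbb P\{\theta\ge a\}$ for all $a$. The *effective gain* is
$$\Lambda=g\,(\mathbb E\theta^\kappa)^{1/\kappa}.$$

**Definition 3 (Universality).** A class of networks is *universal* under given faults if, for every $d$, every continuous $f:[0,1]^d\to\mathbb R$ and all $\varepsilon,\delta>0$, it contains a network with
$$\mathbb P\Big\{\sup_{x\in[0,1]^d}|\hat y(x)-f(x)|>\varepsilon\Big\}\le\delta. \tag{1}$$

**Interpretation.** For crashes, $\Lambda>1$ means $p<1-g^{-\kappa}$. Condition (1) covers permanent faults, even if the input is chosen after them. The gain bound applies to the output layer too, so a vanishing signal cannot be rescued by an arbitrarily sensitive readout.

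## 3 The Limits of Fault Tolerance

In this section we bound how much of a difference between two inputs can reach the output.

**Proposition 1.** For every network of gain at most $g$, under neuron or synapse faults,
$$\mathbb E|\hat y(x)-\hat y(x')|\le g\,\Lambda^{L-1}\|x-x'\|_\gamma .$$

Neither the width nor the biases appear. If $\Lambda\le1$, no function with Lipschitz constant above $g$ can be approximated arbitrarily well. If $\Lambda<1$, the output stops depending on the input exponentially fast. In particular, networks of spectral gain $1$ keep at most a fraction $e^{-p(L-1)/2}$ of an input difference. The case $\gamma=\infty$ is essentially a recursion from the supplementary material of [1].

For the spectral norm, the bound improves in two situations.

**Proposition 2.** Let $\gamma=2$, and consider a network of gain at most $g$ under neuron crashes.

(a) If the vector of outgoing weights of each hidden neuron has Euclidean norm at most $c$, then
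$$\mathbb E|\hat y(x)-\hat y(x')|\le g\,(q^2g^2+pq\,c^2)^{(L-1)/2}\,\|x-x'\|_2 .$$

(b) If the width is at most $n$ and $g^2q=1+\eta$, then
$$\mathbb E|\hat y(x)-\hat y(x')|\le g\,\exp\Big((L-1)\Big(\frac\eta2-\frac p{8n}\Big)\Big)\|x-x'\|_2 .$$

## 4 Reaching the Limit

We now show that P1 gives the exact threshold.

**Theorem 1.** For every $\gamma\in[1,\infty]$, under neuron faults or under synapse faults, ReLU networks of gain at most $g$ are universal if and only if $\Lambda>1$. For neuron faults, a single network can be chosen that satisfies (1) under every law milder than $\theta$.

The last statement includes the absence of faults. For a 1-Lipschitz loss, the network is therefore $(2\varepsilon,\delta)$-fault tolerant in the sense of [1], for every input distribution and every crash rate up to $p$. In [1], the mean error does not decrease with the width. Our network removes this error by measuring the fault rate internally.

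The proof replaces each neuron by a small network that amplifies despite its own faults.

**Definition 4 (Amplifier).** An *amplifier* with $J$ hidden layers is a ReLU network with one input, one output and no biases. All its matrices have norm at most $1$, and the first and last are non-negative. Under neuron faults it maps $u$ to $\Theta u^+$, where the random variable $\Theta\in[0,1]$ does not depend on $u$.

Amplifiers are normalized, so what matters is the size of $g^J\,\mathbb E\Theta$.

**Proposition 3 (Substitution).** Take a ReLU network and let $\Pi=\prod_l\|W_l\|_\gamma$. For each hidden layer $l$, choose an amplifier with $J_l$ hidden layers and a scale $s_l>0$. For every integer $R\ge1$ there is a ReLU network with the following properties.

- Its depth is $L'=1+\sum_l J_l$, and its width is larger by at most $R$ times the largest amplifier width.
- Under neuron faults, it computes the original network with each neuron of layer $l$ multiplied by $s_l\bar\Theta$. The factors $\bar\Theta$ are independent averages of $R$ copies of the corresponding $\Theta$.
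- Its product of norms is at most $\Pi\prod_ls_l$. If this is at most $g^{L'}$, it can be given gain at most $g$.

**Proposition 4 (Amplification at the optimal rate).** Suppose $\mathbb E\theta>0$. For every $j\ge1$ there are an amplifier with $J=j+1$ hidden layers and a number $\mu$ such that
$$g^J\mu\ge c\,\Lambda^j/j,$$
and $\mathbb E\Theta\ge\mu$ under every law milder than $\theta$. The constant $c>0$ depends only on $\gamma$ and $\theta$.

Here is the idea for crashes and $\gamma=2$. Split the signal over $k\approx q^{-j}$ separate chains of $j$ neurons, each chain receiving amplitude $k^{-1/2}$. About one chain survives. Averaging the chains would cost another factor $k^{-1/2}$, because we do not know which one survived. Instead, we send each chain to a different pattern of signs and apply ReLU. All patterns now have the same positive mean, and this step costs only a constant. The total loss is $q^{j/2}$ in place of $q^j$.

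The threshold is not special to ReLU.

**Assumption 1.** The activation is smooth, 1-Lipschitz and not affine. Its derivatives of all positive orders are bounded, $\varphi(0)=0$ and $\varphi'(0)=1$.

**Theorem 2.** Let $\gamma=2$ and let $\varphi$ satisfy A1, for example $\varphi=\tanh$. Under neuron faults, networks of gain at most $g$ are universal if and only if $g^2\,\mathbb E\theta^2>1$.

## 5 The Cost of the Continuous Limit

In the continuous limit of [1], the weights between two layers of width $n$ are $O(1/n)$. The outgoing weights of a neuron then have norm $O(n^{-1/2})$. We use this norm to measure how strongly a network averages, and determine the threshold at each level.

**Theorem 3.** Let $\gamma=2$ and let $k\ge1$ be an integer. Consider ReLU networks of gain at most $g$ in which the outgoing weights of each hidden neuron have norm at most $g/\sqrt k$. Under neuron crashes, they are universal if and only if
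$$g^2\Big((1-p)^2+\frac{p(1-p)}k\Big)>1 .$$

As $k$ grows, the threshold decreases from $1-1/g^2$ to $1-1/g$. At gain $2$, the best networks tolerate any crash rate below $75\%$, while the continuous limit stops at $50\%$. For small $p$, the continuous limit needs twice the excess gain $g-1$.

Between the two thresholds, replacing the crashes by their mean turns every layer after the first into a strict contraction. An analysis of this averaged network predicts that deep networks forget their input. The networks of T1 nevertheless compute correctly.

## 6 Guarantees for Long Computations

We next bound the resources needed to compute for many steps. The amplifier of P4 becomes very wide as $\Lambda\downarrow1$. For the spectral norm there is a much smaller one.

**Proposition 5.** Let $\gamma=2$, and consider neuron crashes with $p\le p_0<1$. Suppose $g^2q=1+\eta$ with $0<\eta\le p$. There is an amplifier of width $O((p/\eta)^4)$ with $J=O(\eta^{-1}\log(2p/\eta))$ hidden layers such that
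$$g^J\,\mathbb E\Theta\ge4,\qquad \mathbb E\Theta^2=O(p/\eta)\,(\mathbb E\Theta)^2 .$$
The implied constants depend only on $p_0$.

The difficulty is to spread the surviving activity over new neurons with almost no loss. This calls for an orthogonal matrix, but ReLU deletes the negative outputs of such a matrix. We use the incidence matrix of a projective plane minus a small constant. It is orthogonal after scaling, and it loses almost nothing to ReLU on sparse non-negative inputs. The resulting network has sparse activity, sparse excitation and weak global inhibition.

Consider a layered Boolean circuit with $D$ levels of at most $w$ NOR gates, with fan-in and fan-out at most $2$. Any circuit can be put in this form with polynomial overhead. A faulty network *evaluates* it if, on every input in $\{0,1\}^d$, it outputs $0$ where the circuit outputs $0$, and at least $1$ elsewhere.

**Theorem 4.** Let $0<\delta\le1/2$. In each of the following cases, a ReLU network of gain at most $g$ evaluates the circuit with probability at least $1-\delta$ under neuron faults.

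(a) If $\Lambda>1$, depth $O(D)$ and width $O(w\log(wD/\delta))$ suffice, with constants depending on $g,\gamma,\theta$. The same network works under every milder law.

(b) In the setting of P5, with crash probability exactly $p$, depth $O(D\eta^{-1}\log(2p/\eta))$ and width $O((p/\eta)^5\,w\log(wD/\delta))$ suffice.

For $w=1$ and $\Lambda>1$, a network of width $n$ thus carries one bit through $e^{\Omega(n)}$ layers. Under crashes this is optimal up to the constant in the exponent, since a whole layer dies with probability at least $p^n$ (compare the cut-set bounds of [10]). A polynomial factor in (b) is also necessary. By P2(b), a network of width at most $p/(8\eta)$ loses the bit after $O(\eta^{-1}\log(2g))$ layers, whatever its activation.

## 7 Conclusion

For layered networks of bounded gain, the number of tolerable crashes has a closed form. Products of norms may be loose for a particular network. Once each layer is discounted by $(1-p)^{1/\kappa}$, however, they give the exact boundary of what networks can achieve. Averaging similar neurons does not reach this boundary unless $\gamma\in\{1,\infty\}$.

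Three questions remain open. The exponent of $p/\eta$ in the redundancy needed to carry a bit lies between $1$ and $5$. Our constructions do not cover activations such as the logistic sigmoid, whose steepest point is far from the value output by a crashed neuron. Finally, we do not know whether training under faults finds networks that pass the threshold $1-1/g$.

---

# Supplementary Material

The sections follow the order of the main text. We write $Z$ for a standard Gaussian variable, and read $1/\gamma$ as $0$ when $\gamma=\infty$.

## A The Limits of Fault Tolerance

### Proof of P1

For a bounded random vector $X$, let $\Phi(X)$ be the $\ell_\gamma$ norm of the vector with entries $(\mathbb E|X^i|^\kappa)^{1/\kappa}$. We claim that
$$\Phi(WX)\le\|W\|_\gamma\,\Phi(X). \tag{2}$$

- If $\gamma\le2$, then $\Phi(X)^\gamma=\mathbb E\|X\|_\gamma^\gamma$, and (2) is immediate.
- If $\gamma=\infty$, then $\mathbb E|(WX)^i|\le\sum_j|W^{ij}|\,\mathbb E|X^j|\le\|W\|_\infty\Phi(X)$.
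- If $2<\gamma<\infty$, we use the Gaussian argument for the inequality of [16]. Let $G$ be a centered Gaussian vector with $\mathbb EGG^T=\mathbb EXX^T$. Then $\Phi(X)^\gamma=\mathbb E\|G\|_\gamma^\gamma/\mathbb E|Z|^\gamma$. The same identity relates $WX$ and $WG$, which gives (2).

Now follow the difference between the runs on $x$ and $x'$. It starts with $\Phi=\|x-x'\|_\gamma$. The activation does not increase the absolute value of any coordinate, so it does not increase $\Phi$. The faults of a layer are independent of the difference they multiply, so they multiply $\Phi$ by $(\mathbb E\theta^\kappa)^{1/\kappa}$. There are $L$ matrices and $L-1$ faulty layers. Since $\kappa\ge1$, the bound for neuron faults follows.

For synapse faults, each coordinate $\sum_j\theta^{ij}W^{ij}X^j$ has the same law as $\sum_j W^{ij}\theta^jX^j$. The value of $\Phi$ depends only on the laws of the coordinates. Each matrix therefore contributes a factor at most $\Lambda$, and $\Lambda^L\le g\Lambda^{L-1}$. ∎

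### Proof of P2

Condition on the difference $X\ne0$ in a hidden layer before its crashes. Let $\chi$ be the vector of survival indicators.

(a) With $W^{\cdot j}$ the columns of the next matrix,
$$\mathbb E\|W(\chi\odot X)\|_2^2=q^2\|WX\|_2^2+pq\sum_j\|W^{\cdot j}\|_2^2(X^j)^2\le(q^2g^2+pq\,c^2)\|X\|_2^2 .$$
Iterate over the layers and apply Cauchy–Schwarz.

(b) Put $Y=\|\chi\odot X\|_2^2/(q\|X\|_2^2)$. Then $\mathbb EY=1$, $Y\le1/q$, and
$$\operatorname{Var}Y=\frac pq\,\frac{\|X\|_4^4}{\|X\|_2^4}\ge\frac p{qn}.$$
Since $(1+\sqrt Y)^2\le4/q$,
$$\mathbb E\sqrt Y=1-\frac12\,\mathbb E\frac{(Y-1)^2}{(1+\sqrt Y)^2}\le1-\frac p{8n}.$$
Each layer after the first thus multiplies the expected norm of the difference by at most $\sqrt{1+\eta}\,(1-p/(8n))\le e^{\eta/2-p/(8n)}$. ∎

## B Reaching the Limit

### Proof of P3

Place $R$ copies of an amplifier side by side. Feed each with $R^{-1/\gamma}u$, and add their outputs with weights $R^{-1+1/\gamma}$. The column and the row used here have norm $1$, and a block-diagonal matrix has the largest norm of its blocks. The result is an amplifier that maps $u$ to $\bar\Theta u^+$.

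Replace each neuron of layer $l$ by such an amplifier, multiply its output by $s_l$, and merge consecutive affine maps. Norms are submultiplicative, so the product of norms is at most $\Pi\prod_l s_l$.

For the last claim, choose positive $a_l$ with $a_0=a_{L'}=1$, and replace $(W_l,b_l)$ by $(a_lW_l/a_{l-1},\,a_lb_l)$. ReLU and both kinds of faults commute with positive scaling, so $\hat y$ is unchanged. The $a_l$ can be chosen to make all norms equal to their geometric mean. If some matrix is zero, it absorbs the scaling of all the others. ∎

### Proof of P4

For independent uniform signs $\epsilon_i$ and all $v\in\mathbb R^k$,
$$\Big\|\sum_i\epsilon_iv_i\Big\|_{L^\gamma}\le B\|v\|_\kappa\le Bk^{1/\kappa-1/\gamma}\|v\|_\gamma . \tag{3}$$
For $\gamma\le2$ we can take $B=1$, by comparing with the $L^2$ norm. For $2<\gamma<\infty$, Khintchine's inequality gives $B=\sqrt\gamma$. For $\gamma=\infty$, the triangle inequality gives $B=1$.

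**Construction.** The amplifier has the following matrices:

1. the column $k^{-1/\gamma}\mathbf 1\in\mathbb R^k$;
2. $j-1$ identity matrices;
3. a matrix with one row $2^{-k/\gamma}\epsilon^T/(Bk^{1/\kappa-1/\gamma})$ for each $\epsilon\in\{\pm1\}^k$;
4. the output row $2^{-k(1-1/\gamma)}\mathbf 1^T$.

By (3), all have norm at most $1$. Let $X_i$ be the product of the $j$ fault variables along chain $i$, and let $\theta_\epsilon$ be the faults in the last hidden layer. Then
$$\Theta=\frac1{Bk^{1/\kappa}}\cdot\frac1{2^{k}}\sum_\epsilon\theta_\epsilon\Big(\sum_i\epsilon_iX_i\Big)^+ .$$
The average over $\epsilon$ of $(\sum_i\epsilon_iX_i)^+$ is half the average of $|\sum_i\epsilon_iX_i|$, which is at least $\max_iX_i$. Hence
$$\mathbb E\Theta\ge\mu:=\frac{\mathbb E\theta\cdot\mathbb E\max_{i\le k}X_i}{2Bk^{1/\kappa}} .$$
The right side can only increase under a milder law.

**Choice of $k$.** Put $m=\mathbb E\theta^\kappa$ and $\omega=\sup_{a>0}a^\kappa\,\mathbb P\{X_1\ge a\}$. Then
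$$m^j=\int_0^1\mathbb P\{X_1^\kappa\ge s\}\,ds\le\frac{m^j}2+\omega\log\frac2{m^j}.$$
So $\omega\ge c_1m^j/j$, with $c_1>0$ independent of $j$.

Choose $a$ such that $\pi=\mathbb P\{X_1\ge a\}$ satisfies $a^\kappa\pi\ge\omega/2$. Let $k=\lceil1/\pi\rceil\le2/\pi$. With probability at least $1-1/e>1/2$, some $X_i$ is at least $a$. Therefore
$$\frac{\mathbb E\max_iX_i}{k^{1/\kappa}}\ge\frac a2\Big(\frac\pi2\Big)^{1/\kappa}\ge\frac12\Big(\frac\omega4\Big)^{1/\kappa}\ge\frac{c_2\,m^{j/\kappa}}j .$$
Multiplying by $g^{j+1}\,\mathbb E\theta/(2B)$ proves the claim. ∎

### Proof of T1

**Necessity.** Suppose $\Lambda\le1$, and let $f(x)=(2g+2)x_1$. If (1) held with $\varepsilon=1$ and $\delta=1/4$, we would have $\mathbb E|\hat y(e_1)-\hat y(0)|\ge3g/2$. This contradicts P1.

**Sufficiency for neuron faults.** Suppose $\Lambda>1$ and put $r_0=\mathbb E\theta>0$. Any milder law has some mean $r\in[r_0,1]$. Define a continuous function on a compact subset of $\mathbb R^{d+1}$ by
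$$F\big(r(\mathbf 1-x),\,r\big)=f(x)/r,\qquad x\in[0,1]^d,\ r\in[r_0,1].$$
ReLU networks with one hidden layer are dense in the continuous functions on compact sets [17]. Choose such a network $F_0$ within $\varepsilon/4$ of $F$. We realize its output bias by a constant hidden neuron. Let $K$ be its Lipschitz constant for the $\ell_\infty$ norm, and fix a positive integer $H\ge4K/\varepsilon$.

Consider the following network with three hidden layers.

1. The first layer has neurons $a_{it}=(Hx_i-t)^+$, for $i\le d$ and $t=0,\dots,H-1$.
2. The second has neurons $n_{it}=(1-a_{it})^+$, and one constant neuron $n_0=1$.
3. The third layer and the output apply $F_0$ to $\big((H^{-1}\sum_tn_{it})_{i\le d},\,n_0\big)$.

Suppose each $a_{it}$ is multiplied by an arbitrary factor at least $1$. We still have $n_{it}\in[0,1]$, with $n_{it}=1$ for $t\ge Hx_i$ and $n_{it}=0$ for $t\le Hx_i-1$. Thus
$$\Big|H^{-1}\sum_tn_{it}-(1-x_i)\Big|\le1/H. \tag{4}$$

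Let $\Pi$ be the product of norms of this network, and apply P3. In the first layer, use the amplifier of P4 with scale $2/\mu$. In the other two, use the amplifier consisting of a single neuron, with scale $1$. The new depth is $J+3$, and the product of norms is at most $2\Pi/\mu$. Since $\Pi$ does not depend on $j$ and $g^J\mu\to\infty$, we can fix $j$ so that the gain is at most $g$.

Now let $R\to\infty$. By Hoeffding's inequality, the following holds with probability tending to $1$, uniformly over milder laws. All multipliers in the first layer are at least $1$, and all other multipliers are $r+o(1)$. This event does not involve $x$.

On this event, (4) shows that the argument of $F_0$ is within $1/H+o(1)$ of $(r(\mathbf 1-x),r)$. The output is $r$ times the value of $F_0$, up to $o(1)$. Its distance from $f(x)$ is therefore at most $K/H+\varepsilon/4+o(1)\le\varepsilon$, uniformly in $x$.

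**Sufficiency for synapse faults.** We emulate the network just built, taken before the rescaling in P3. It has $J+2$ faulty layers and five matrices other than the identities along the chains. Each of these five acts on a non-negative vector.

Under synapse faults, an identity layer multiplies a non-negative vector by independent copies of $\theta$. So $J+2$ identity layers reproduce the neuron faults exactly.

We implement each of the five matrices $A$ by two layers. The first sends coordinate $i$ to $M$ relay neurons, with weights $M^{-1/\gamma}$. The second connects each of these relays to neuron $i'$ with weight $A^{i'i}M^{-1+1/\gamma}/r_0^2$, and adds the original bias. The two norms have product at most $\|A\|_\gamma/r_0^2$. The faults multiply $A^{i'i}$ by an average of $M$ independent variables of mean $1$, which tends to $1$ in probability.

There are finitely many weights and the inputs are bounded. As $M\to\infty$, the emulation error therefore tends to $0$ in probability, uniformly in $x$. The depth is $J+12$ and the product of norms is at most $2\Pi/(\mu r_0^{10})$. This is at most $g^{J+12}$ if $j$ was chosen large enough, and rescaling gives gain at most $g$. ∎

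### Proof of T2

Necessity follows from P1 as above. Suppose $\Lambda^2=g^2\,\mathbb E\theta^2>1$. We encode each input coordinate in the variance of a wide random network, using a variance recursion of the kind studied in [11, 12].

**The variance map.** Let $\Psi(v)=\Lambda^2\,\mathbb E\varphi(\sqrt vZ)^2$. By A1 and the heat equation, $\Psi$ is $C^2$ on $[0,\infty)$, with $\Psi(0)=0$ and $\Psi'(0)=\Lambda^2$. Moreover,
$$|\Psi'(v)|=\Lambda^2v^{-1/2}\,\big|\mathbb E[Z\,\varphi(\sqrt vZ)\,\varphi'(\sqrt vZ)]\big|\le\Lambda^2 .$$

Following Koenigs' classical linearization, put $S_m(v)=\Psi^{\circ m}(\Lambda^{-2m}v)$. On $[0,1]$,
$$|S_{m+1}(v)-S_m(v)|\le\Lambda^{2m}\big|\Psi(\Lambda^{-2m-2}v)-\Lambda^{-2m}v\big|=O(\Lambda^{-2m}).$$
Thus $S_m$ converges uniformly to a continuous function $S$.

By the chain rule, $S_m'(v)$ is a product over $l<m$ of factors $\Lambda^{-2}\Psi'(v_l)=1-O(v_l)$, where $0\le v_l\le\Lambda^{2(l-m)}v$. Hence there is $\sigma\in(0,1]$ such that $S_m'\ge1/2$ on $[0,\sigma^2]$ for all $m$. It follows that
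$$V(x)=\big(S(\sigma^2x_i^2)\big)_{i\le d}$$
is continuous and injective on $[0,1]^d$. So $f=F\circ V$ for a continuous $F$ on the compact image of $V$.

**Features.** A smooth function that is not a polynomial has a point at which none of its derivatives vanishes. This is the theorem of Corominas and Sunyer Balaguer; see [17]. Let $b$ be such a point for $\varphi$, and put $\psi(s)=\mathbb E\varphi(b+\sqrt sZ)$. This function is smooth on $[0,\infty)$, and $\psi^{(t)}(0)=2^{-t}\varphi^{(2t)}(b)\ne0$ for all $t\ge0$.

Every monomial in $v$ is thus a multiple of a partial derivative of $u\mapsto\psi(u\cdot v)$ at $u=0$. Approximate $F$ by a polynomial, and replace these derivatives by forward differences with a small step. The number of terms does not depend on the step. We obtain finitely many numbers $c_k$ and vectors $u_k\ge0$ with $\sum_k\|u_k\|_1\le1$ and
$$\sup_x\Big|f(x)-\sum_kc_k\,\psi(u_k\cdot V(x))\Big|\le\varepsilon/4. \tag{5}$$

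**The network.** Let $n$ be large, and let $m=O(\log n)$ be the least integer $m\ge2$ with $\alpha=\sigma\sqrt n\,\Lambda^{1-m}\le1$. For each $i\le d$, take independent Haar orthogonal $n\times n$ matrices $U_1,\dots,U_m$ and form the branch
$$z_1=\alpha x_iU_1e_1,\qquad z_{l+1}=gU_{l+1}\big(\theta_l\odot\varphi(z_l)\big)\quad(l<m).$$
The vectors $z_1,\dots,z_{m-1}$ of all branches are the pre-activations of the first $m-1$ hidden layers.

Hidden layer $m$ has one group of $n$ neurons for each $k$, with pre-activations $b\mathbf 1+\sum_i\sqrt{u_{ki}}\,z_m^{(i)}$. Its weight matrix has norm at most $g(\sum_k\|u_k\|_1)^{1/2}\le g$. The output gives weight $c_k/(n\,\mathbb E\theta)$ to each neuron of group $k$. This row has norm $O(n^{-1/2})$, so the gain is at most $g$ for large $n$.

**Concentration.** Fix $x$ and a branch, and put $v_l=\|z_l\|_2^2/n$. Given everything that precedes $U_l$, the vector $z_l$ has the law of $\sqrt{nv_l}\,\zeta/\|\zeta\|_2$, where $\zeta$ is a standard Gaussian vector.

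The variables $\theta_a^2\varphi(\sqrt{v_l}\,\zeta_a)^2/v_l$ are independent and lie between $0$ and $\zeta_a^2$. Apply Bernstein's inequality to them and to $\|\zeta\|_2^2$. With probability $1-e^{-\Omega(n^{1/3})}$ we get
$$v_{l+1}=\Psi(v_l)+O(n^{-1/3}v_l).$$
The case $v_l=0$ is trivial. If this holds for all $l<m$, then $v_l\le2\Lambda^{2(l-1)}v_1$. We have $v_1=\sigma^2x_i^2\Lambda^{-2(m-1)}$, and $\Psi$ is $\Lambda^2$-Lipschitz. Summing the errors gives
$$v_m=S_{m-1}(\sigma^2x_i^2)+O(mn^{-1/3})=S(\sigma^2x_i^2)+o(1).$$

Given their norms, the vectors $z_m^{(i)}$ of the different branches are independent and uniform on spheres. By the same Gaussian representation and Bernstein's inequality, the mean faulty output of group $k$ is $\mathbb E\theta\cdot\psi(u_k\cdot V(x))+o(1)$. With (5), we get $|\hat y(x)-f(x)|\le\varepsilon/2$, except with probability $e^{-\Omega(n^{1/3})}$.

For all matrices and all faults, $\hat y$ is Lipschitz with constant $g^{m+1}=n^{O(1)}$. A union bound over a grid of $n^{O(d)}$ inputs gives (1), with the probability taken over both the faults and the matrices. Some fixed choice of the matrices therefore satisfies (1). ∎

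## C The Cost of the Continuous Limit

### Proof of T3

If the inequality fails, P2(a) with $c=g/\sqrt k$ gives $\mathbb E|\hat y(x)-\hat y(x')|\le g\|x-x'\|_2$. This excludes universality, as in the proof of T1.

If it holds, let $\theta$ be the average of $k$ independent survival indicators. Then $\mathbb E\theta^2=q^2+pq/k$, so $\Lambda>1$. Take the network given by T1 for this $\theta$, and replace each hidden neuron by $k$ copies. With $\mathbf 1\in\mathbb R^k$, use the matrices
$$W_1\otimes\frac{\mathbf 1}{\sqrt k},\qquad W_l\otimes\frac{\mathbf 1\mathbf 1^T}k\ \ (1<l<L),\qquad W_L\otimes\frac{\mathbf 1^T}{\sqrt k},$$
and divide the hidden biases by $\sqrt k$.

The spectral norms are unchanged, and the outgoing weights of each hidden neuron have norm at most $g/\sqrt k$. Before it crashes, each copy carries $1/\sqrt k$ times the original activation. The crashes of the $k$ copies multiply the contribution of the original neuron by a copy of $\theta$. So the two faulty networks have the same law. ∎

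## D Guarantees for Long Computations

### Proof of P5

**Parameters.** Let $\tau=\lceil28\log(1/q)/\eta\rceil=O(p/\eta)$. By Bertrand's postulate, choose a prime $M$ with $2\tau^2/q\le M\le4\tau^2/q$. Put $n=M^2+M+1$.

Let $A$ be the $n\times n$ incidence matrix of the projective plane of order $M$. Each row and each column contains $M+1$ ones, and
$$A^TA=MI+\mathbf 1\mathbf 1^T. \tag{6}$$
Put $\beta=1/(M+1+\sqrt M)\le1/M$ and
$$U=(A-\beta\mathbf 1\mathbf 1^T)/\sqrt M .$$
Since $M+1-\beta n=\sqrt M$, we have $U\mathbf 1=\mathbf 1$. By (6), $U$ maps $\mathbf 1^\perp$ isometrically to itself. So $U$ is orthogonal.

For $0\le t\le\tau$, define
$$s_t=\Big\lfloor\frac{t\log(M+1)}{\log(1/q)}\Big\rfloor,\qquad m_t=(M+1)^tq^{s_t}\in[1,1/q].$$
The $s_t$ are strictly increasing, because $M+1\ge1/q$.

**Construction.** The first hidden layer is a single neuron with incoming weight $1$. We regard it as the first coordinate of $\mathbb R^n$. Then come $\tau$ rounds. Round $t$ consists of one layer with matrix $U$, followed by $s_t-s_{t-1}-1$ identity layers. The output row is $\mathbf 1^T/\sqrt n$.

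The width is $n=O(\tau^4)$, and $J=1+s_\tau=O(\eta^{-1}\log(2p/\eta))$.

Let $\chi_t\in\{0,1\}^n$ mark the coordinates that survive all layers of round $t$. Its entries are independent, with mean
$$\pi_t=q^{s_t-s_{t-1}}=\frac{m_t}{(M+1)\,m_{t-1}} .$$
Define
$$h_0=e_1,\qquad h_t=\chi_t\odot\big(Ah_{t-1}-\beta\|h_{t-1}\|_1\mathbf 1\big)^+ .$$
If $\chi_0$ is the survival indicator of the first neuron, then
$$\Theta=\chi_0\,M^{-\tau/2}\,n^{-1/2}\,\|h_\tau\|_1. \tag{7}$$

**The activity stays sparse.** Remove the inhibition, and define $k_0=e_1$ and $k_t=\chi_t\odot Ak_{t-1}$. These vectors have integer entries, and $0\le h_t\le k_t$. Put
$$a_t=\mathbb E\|k_t\|_2^2/m_t,\qquad b_t=\mathbb E\|k_t\|_1^2/m_t^2 .$$
By (6), $\|Ak\|_2^2=M\|k\|_2^2+\|k\|_1^2$ for $k\ge0$. Also $\|Ak\|_1=(M+1)\|k\|_1$. Independence of the entries of $\chi_t$ gives
$$\mathbb E\|k_t\|_2^2=\pi_t\big(M\,\mathbb E\|k_{t-1}\|_2^2+\mathbb E\|k_{t-1}\|_1^2\big),$$
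$$\mathbb E\|k_t\|_1^2\le\pi_t^2(M+1)^2\,\mathbb E\|k_{t-1}\|_1^2+\mathbb E\|k_t\|_2^2 .$$
Using $1\le m_t\le1/q$, these become
$$a_t\le a_{t-1}+\frac{b_{t-1}}{qM},\qquad b_t\le b_{t-1}+a_t,\qquad a_0=b_0=1 .$$
Since $qM\ge2\tau^2$, induction gives, for all $t\le\tau$,
$$a_t\le1+\frac{t^2}{qM}\le2,\qquad b_t\le2t+1. \tag{8}$$

**The inhibition removes little.** For $h\ge0$, the support of $Ah$ has at most $(M+1)|\operatorname{supp}h|$ elements. Summing over this support only,
$$\big\|(Ah-\beta\|h\|_1\mathbf 1)^+\big\|_1\ge(M+1)\|h\|_1\big(1-\beta|\operatorname{supp}h|\big).$$
Both $\|h_t\|_1$ and $|\operatorname{supp}h_t|$ are at most $\|k_t\|_1$. Hence
$$\frac{\mathbb E\|h_t\|_1}{m_t}\ge\frac{\mathbb E\|h_{t-1}\|_1}{m_{t-1}}-\beta m_{t-1}b_{t-1}\ge\frac{\mathbb E\|h_{t-1}\|_1}{m_{t-1}}-\frac{2t-1}{qM}.$$
Summing over $t$ gives
$$\mathbb E\|h_\tau\|_1\ge m_\tau\Big(1-\frac{\tau^2}{qM}\Big)\ge\frac{m_\tau}2. \tag{9}$$

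**Conclusion.** By (7), (8) and (9),
$$\frac{\mathbb E\Theta^2}{(\mathbb E\Theta)^2}\le\frac{4(2\tau+1)}q=O(p/\eta).$$
Next, $g=\Lambda/\sqrt q$ and $q^{-s_\tau}=(M+1)^\tau/m_\tau$. With $\sqrt n\le2M$ and $m_\tau\ge1$, this gives
$$g^J\,\mathbb E\Theta\ge\Lambda^{s_\tau}\Big(\frac{(M+1)^\tau}{m_\tau}\Big)^{1/2}\frac{q\,m_\tau}{2M^{\tau/2}\sqrt n}\ge\frac{q\,\Lambda^{s_\tau}}{4M}.$$
Finally, $\log\Lambda\ge\eta/4$ and $\Lambda\le\sqrt2$. By the choice of $\tau$, and since $M\ge2/q$,
$$\Lambda^{s_\tau}\ge(M+1)^7/\sqrt2\ge16M/q .$$
Thus $g^J\,\mathbb E\Theta\ge4$. ∎

### Proof of T4

Represent a NOR gate by the neuron $(1-a-b)^+$, omitting $b$ for a gate with one input. Read the output gate with weight $1$. The $D$ hidden matrices have absolute row and column sums at most $2$, so they have norm at most $2$ for every $\gamma$.

Suppose each neuron is multiplied by an arbitrary factor at least $1$. By induction on the level, a gate then transmits $0$ if its value is $0$, and at least $1$ otherwise. So this network evaluates the circuit.

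Take an amplifier and a number $\mu\le\mathbb E\Theta$ with $g^J\mu\ge4$. Apply P3 with this amplifier and scale $2/\mu$ in every layer. The depth is $JD+1$. The product of norms is at most $(4/\mu)^D\le g^{JD}$, so the gain can be made at most $g$. It remains to ensure $\bar\Theta\ge\mu/2$ at each of the at most $wD$ gates.

(a) Use P4 with a sufficiently large constant $j$. Under every milder law, Hoeffding's inequality gives $\mathbb P\{\bar\Theta<\mu/2\}\le e^{-R\mu^2/2}$. So $R=O(\log(wD/\delta))$ suffices.

(b) Use P5 with $\mu=\mathbb E\Theta$. For independent copies of a non-negative variable, the lower-tail inequality of [18] gives
$$\mathbb P\{\bar\Theta<\mu/2\}\le\exp\Big(-\frac{R\mu^2}{8\,\mathbb E\Theta^2}\Big).$$
So $R=O((p/\eta)\log(wD/\delta))$ suffices. Multiplying by $w$ and by the width $O((p/\eta)^4)$ of the amplifier gives the stated bound. ∎
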